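# A short proof of ergodicity for a stochastic SAIRS epidemic model with two saturated incidences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Li, Chen and Yang (2024) state that their stochastic SAIRS model has a unique ergodic stationary distribution on the open positive orthant when an explicit number $R_0^s$ exceeds one. Their argument, which needs nonzero noise in every compartment, examines eight regions of the state space. We prove the theorem under the same assumptions, with a two-term Lyapunov function and no cases. The key observation is that the products of the per capita inflow rates along $S\to A\to I\to R$ telescope. Under these assumptions, the same estimates give the persistence bounds of Zhang et al. A weighted version of the proof gives ergodicity under a condition weaker than $R_0^s>1$, still with noise in every compartment.

## 1 Introduction

A basic question about an infectious disease is whether it becomes endemic. In a randomly fluctuating environment, the endemic state is described by an ergodic stationary distribution. Ottaviano et al. (2022) studied a deterministic model with susceptible ($S$), asymptomatic ($A$), infected ($I$) and recovered ($R$) individuals, and Ottaviano (2023) treated it under semi-Markov switching. Zhang et al. (2024) introduced saturated incidence, disease-induced death and white noise. Their model is

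$$
\begin{cases}
\mathrm dS=[\Lambda-\varphi S-\mu S+\gamma R]\,\mathrm dt+\sigma_1S\,\mathrm dB_1,\\
\mathrm dA=[\varphi S-(\alpha+\delta_A+\mu)A]\,\mathrm dt+\sigma_2A\,\mathrm dB_2,\\
\mathrm dI=[\alpha A-(\delta_I+\mu+d)I]\,\mathrm dt+\sigma_3I\,\mathrm dB_3,\\
\mathrm dR=[\delta_AA+\delta_II-(\gamma+\mu)R]\,\mathrm dt+\sigma_4R\,\mathrm dB_4,
\end{cases}
\tag{1}
$$

where the $B_i$ are independent Brownian motions and the force of infection is

$$
\varphi=\frac{\beta_II}{1+bI}+\frac{\beta_AA}{1+bA}.
$$

Throughout, $b,d\ge0$ and all other parameters are positive. This includes the $\sigma_i$, as the ellipticity estimate of Zhang et al. also requires. Put

$$
\beta=\min\{\beta_A,\beta_I\},\qquad
m=4\mu+\alpha+\delta_A+\delta_I+d+\gamma+\frac12\sum_{i=1}^4\sigma_i^2,\qquad
R_0^s=\frac3m\sqrt[3]{\Lambda\alpha\beta}.
$$

The main theorem of Zhang et al. (2024, Section 3.3) says that if $R_0^s>1$, then (1) has a unique stationary distribution on $(0,\infty)^4$, and that it is ergodic.

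Such results are usually proved with the criterion of Khasminskii (2012). One adds several Lyapunov functions, chooses a box, divides its complement into regions, and estimates the drift in each region. Examples are Liu et al. (2017) and, with a variant of the criterion, Khammich and Kiouach (2026). Another approach studies the invariant measures on the disease-free boundary (Benaïm 2018; Hening et al. 2024). It can give sharp thresholds, but needs considerably more theory.

Zhang et al. follow the first approach, and their argument has two drawbacks. (i) It uses four functions, a box with three scales $\epsilon,\epsilon^2,\epsilon^3$, and eight regions, each with its own constant and smallness condition. (ii) The regions do not cover the complement of the box. They miss the points $(1,a,a,1)$ with $a<\epsilon$, at which the infection is nearly extinct.

The features of the present proof are as follows.

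(i) The Lyapunov function is a multiple of a power of the total population, minus $\ln(SAIR)$. All its constants are explicit.

(ii) There is no box and no partition. A telescoping identity expresses all four coordinates through $\varphi$ and the per capita inflow rates. A single lower bound on $\varphi$ then handles the whole boundary.

(iii) Neither lemma of Zhang et al. is assumed. We include a proof of the form of Khasminskii's criterion that we use.

The logarithmic function, the power of the total population and the arithmetic–geometric mean estimate (5) all occur in Zhang et al. (2024). Our contribution is to combine them with identity (4), which replaces the auxiliary functions and the case analysis.

Section 2 contains two general lemmas. Section 3 proves ergodicity, deduces persistence, and weakens the condition $R_0^s>1$. Section 4 concludes.

## 2 Preliminaries

Let $D=(0,\infty)^n$, let $f:D\to\mathbb R^n$ be smooth, and let $\sigma_i>0$. Consider the equation and its generator

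$$
\mathrm dX_i=f_i(X)\,\mathrm dt+\sigma_iX_i\,\mathrm dB_i,\qquad
L=\sum_i f_i\,\partial_i+\frac12\sum_i\sigma_i^2x_i^2\,\partial_i^2 .
\tag{2}
$$

Write $P_t$ for the transition kernel and $\pi(g)=\int g\,\mathrm d\pi$. We call a stationary distribution $\pi$ on $D$ *ergodic* if, for every $x\in D$ and every $\pi$-integrable Borel function $g$,

$$
\lim_{t\to\infty}\frac1t\int_1^tg(X(s))\,\mathrm ds=\pi(g)\qquad\mathbb P_x\text{-a.s.}
\tag{3}
$$

The lower limit $1$ only guards against a singularity of $g$ at $x$. It can be replaced by $0$ whenever the integral over $[0,1]$ converges, for instance when $g$ is locally bounded.

The next two lemmas are classical and use nothing specific to model (1). The first is a form of Khasminskii's criterion (Khasminskii 2012, Chapters 3 and 4). Its proof follows standard arguments of Krylov–Bogoliubov and Doob.

**Lemma 1.** *Suppose that $V\in C^2(D)$ has compact sublevel sets, and that $K=\{x\in D:LV(x)\ge-\eta\}$ is compact for some $\eta>0$. Then every solution of (2) starting in $D$ stays in $D$ for all time. There is exactly one stationary distribution on $D$, and it is ergodic.*

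**Proof.** *Existence.* We may assume $V\ge0$. Choose $C>0$ with $LV\le-\eta+C\mathbf 1_K$. Fix $x\in D$ and let $\tau_k=\inf\{t:V(X(t))\ge k\}$. Itô's formula gives

$$
k\,\mathbb P_x(\tau_k\le t)+\eta\,\mathbb E_x(t\wedge\tau_k)\le V(x)+C\,\mathbb E_x\int_0^{t\wedge\tau_k}\mathbf 1_K(X(s))\,\mathrm ds .
$$

The right side is at most $V(x)+Ct$, so $\tau_k\to\infty$ a.s. Thus the solution is global, and $P_t$ is Feller because the coefficients are locally Lipschitz.

Let $\nu_t=\frac1t\int_0^tP_s(x,\cdot)\,\mathrm ds$. Letting $k\to\infty$ above gives $\liminf_t\nu_t(K)\ge\eta/C$. Hence, along some $t_j\to\infty$, these measures converge vaguely to a finite measure $\nu\ne0$. For $0\le g\in C_c(D)$ we have $|\nu_t(P_sg)-\nu_t(g)|\le2s\|g\|_\infty/t$, and so

$$
\nu(P_sg)\le\liminf_j\nu_{t_j}(P_sg)=\nu(g).
$$

Thus $\nu P_s\le\nu$. The total masses agree, so equality holds and $\pi=\nu/\nu(D)$ is stationary.

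*Ergodicity and uniqueness.* The process $(\ln X_i)_i$ does not explode, and it has a smooth drift and a constant invertible diffusion matrix. Girsanov's theorem, applied up to the exit times of large balls, shows that each $P_1(x,\cdot)$ is equivalent to Lebesgue measure on $D$. The same then holds for $\pi=\pi P_1$.

Let $G$ be a shift-invariant event and put $h(y)=\mathbb P_y(G)$. Under $\mathbb P_\pi$, the martingale $h(X(t))=\mathbb P_\pi(G\mid\mathcal F_t)$ has constant second moment, so $h(X(1))=h(X(0))$ a.s. The law of $(X(0),X(1))$ is equivalent to Lebesgue measure on $D^2$, so $h$ is a.e. constant. Letting $t\to\infty$ in the martingale shows that $\mathbf 1_G$ is a.s. constant.

Birkhoff's theorem now gives convergence of the time averages to $\pi(g)$ from almost every starting point. The Markov property at time $1$ gives (3) from every starting point. Finally, if $\pi'$ is stationary, taking $\mathbb P_{\pi'}$-expectations in (3) for bounded $g$ gives $\pi'=\pi$. ∎

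The second lemma is needed only for persistence.

**Lemma 2.** *Under the hypotheses of Lemma 1, let $U\in C^2(D)$ be bounded below, with $LU$ bounded above. Then $LU$ is $\pi$-integrable and $\pi(LU)\ge0$.*

**Proof.** The function $g_j=\max\{LU,-j\}$ is bounded. Applying Itô's formula up to $t\wedge\tau_k$ and letting $k\to\infty$ gives

$$
\inf U\le U(x)+\mathbb E_x\int_0^tg_j(X(s))\,\mathrm ds .
$$

Divide by $t$ and use (3) to obtain $\pi(g_j)\ge0$. Then let $j\to\infty$ by monotone convergence. ∎

## 3 Dynamical properties

From now on $D=(0,\infty)^4$, $L$ is the generator of (1), and $N=S+A+I+R$.

### 3.1 Stationary distribution and ergodicity

**Theorem 1.** *Let all $\sigma_i>0$ and $R_0^s>1$. For every initial value in $D$, the solution of (1) stays in $D$ for all time. System (1) has a unique stationary distribution $\pi$ on $D$, and $\pi$ is ergodic.*

**Proof.** Consider the per capita inflow rates along $S\to A\to I\to R$,

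$$
q_1=\frac\Lambda S,\qquad q_2=\frac{\varphi S}A,\qquad q_3=\frac{\alpha A}I,\qquad q_4=\frac{\delta_II}R,
$$

and let $Q$ be their sum. Their partial products telescope, which gives

$$
S=\frac\Lambda{q_1},\qquad
A=\frac{\Lambda\varphi}{q_1q_2},\qquad
I=\frac{\Lambda\alpha\varphi}{q_1q_2q_3},\qquad
R=\frac{\Lambda\alpha\delta_I\varphi}{q_1q_2q_3q_4}.
\tag{4}
$$

Since $\varphi\ge\beta I/(1+bI)$, the third identity yields $q_1q_2q_3(1+bI)\ge\Lambda\alpha\beta$. By the arithmetic–geometric mean inequality,

$$
Q+b\alpha A>q_1+q_2+(1+bI)q_3\ge mR_0^s .
\tag{5}
$$

Put $\sigma=\max_i\sigma_i$, $p=1+\mu/\sigma^2$, $z=\mu N/(2\Lambda)$ and $H=z^p$. The drift of $N$ is at most $\Lambda-\mu N$, so

$$
LH\le pH\Big(\frac\Lambda N-\mu+\frac{p-1}2\sigma^2\Big)=\frac\mu2\,pz^{p-1}(1-z)\le\frac\mu2(1-H).
\tag{6}
$$

The last step is the convexity of $z^p$. For $\eta>0$ define

$$
V_\eta=\frac{2\eta}\mu H-\ln(SAIR).
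$$

Its sublevel sets are compact in $D$, because $N^p\ge S^p+A^p+I^p+R^p$. From (1),

$$
-L\ln(SAIR)=m+\varphi-Q-\frac{\gamma R}S-\frac{\delta_AA}R,
$$

and therefore

$$
LV_\eta\le m+\eta+\varphi-Q-\eta H .
\tag{7}
$$

Choose $\eta$ so that $mR_0^s=m+3\eta$, and let $K=\{LV_\eta\ge-\eta\}$. On $K$ we have

$$
Q+\eta H\le m+2\eta+\varphi .
\tag{8}
$$

As $\varphi\le(\beta_A+\beta_I)N$ and $p>1$, it follows that **$N$ and $Q$ are bounded on $K$**. Comparing (8) with (5), and using $\beta_AA\le(1+bN)\varphi$, we get

$$
\eta<\varphi+b\alpha A\le\Big(1+\frac{b\alpha(1+bN)}{\beta_A}\Big)\varphi\qquad\text{on }K .
$$

So **$\varphi$ is bounded away from zero on $K$**. By (4), so are $S$, $A$, $I$ and $R$. Since $K$ is also bounded and closed in $D$, it is compact, and Lemma 1 applies. ∎

**Remark 1.** The power $p>1$ is needed only to include $b=0$. If $b>0$, then $\varphi$ is bounded, and the same proof works with $\eta N/\Lambda-\ln(SAIR)$.

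### 3.2 Stochastic persistence

We next recover the bounds of Zhang et al. (2024, Section 3.1). We keep the assumption $\sigma_i>0$, which also lets us prove that the time averages converge. Write

$$
a_A=\alpha+\delta_A+\mu,\qquad a_I=\delta_I+\mu+d,\qquad
\kappa=\frac{m(R_0^s-1)}{\alpha\beta_I+(\beta_A+b\alpha)a_I}.
$$

**Theorem 2.** *Let all $\sigma_i>0$ and $R_0^s>1$. For every initial value in $D$, the averages of $S,A,I,R$ over $[0,t]$ converge a.s. to finite constants $\bar S,\bar A,\bar I,\bar R$, and*

$$
\bar S>\frac{b\,a_Aa_I}{\beta_A+\beta_I}\,\kappa,\qquad
\bar A>a_I\kappa,\qquad
\bar I>\alpha\kappa,\qquad
\bar R>\frac{\delta_Aa_I+\alpha\delta_I}{\gamma+\mu}\,\kappa .
$$

**Proof.** Lemma 2 and (6) show that $LH$ is integrable and $\pi(H)\le1$. So the coordinates are integrable, and by (3) their time averages converge to their means under $\pi$.

Both $I$ and $|LI|$ are at most a constant times $N$. Hence Lemma 2 applies to $H+cI$ for every real $c$, and gives $\pi(LH)+c\,\pi(LI)\ge0$. This forces $\pi(LI)=0$. The same argument applies to $R$, so

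$$
\alpha\bar A=a_I\bar I,\qquad(\gamma+\mu)\bar R=\delta_A\bar A+\delta_I\bar I .
\tag{9}
$$

By (7), Lemma 2 also applies to $V_\eta$ for every $\eta>0$. Letting $\eta\to0$ gives $\pi(Q)\le m+\pi(\varphi)$. Integrating the strict inequality (5), we obtain

$$
m(R_0^s-1)<\pi(\varphi)+b\alpha\bar A\le\beta_I\bar I+(\beta_A+b\alpha)\bar A .
$$

Together with (9), this proves the bounds on $\bar A$, $\bar I$ and $\bar R$.

If $b=0$, the remaining bound only says $\bar S>0$. If $b>0$, then $\varphi\le(\beta_A+\beta_I)/b$, so the argument used for $I$ gives $\pi(LA)=0$. Thus $a_A\bar A=\pi(\varphi S)\le(\beta_A+\beta_I)\bar S/b$, and the bound on $\bar S$ follows. ∎

**Remark 2.** Since $\pi$ is equivalent to Lebesgue measure, (3) with $g=\mathbf 1_{\{N>k\}}$ shows that $\limsup_{t\to\infty}N(t)=\infty$ a.s. So the pathwise boundedness asserted in Lemma 1 of Zhang et al. (2024) fails in this setting. The moment bound $\pi(H)\le1$ takes its place.

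### 3.3 A weaker sufficient condition

The proof of Theorem 1 does not depend on the particular form of $R_0^s$. Weighting the logarithms gives a condition of the product type familiar from SEIR models (Liu et al. 2017). Let

$$
m_1=\mu+\tfrac12\sigma_1^2,\qquad m_2=a_A+\tfrac12\sigma_2^2,\qquad m_3=a_I+\tfrac12\sigma_3^2,\qquad m_4=\gamma+\mu+\tfrac12\sigma_4^2,
$$

$$
\widehat R=\frac{\Lambda(\beta_Am_3+\alpha\beta_I)}{m_1m_2m_3}.
$$

Since $m=\sum_i m_i$, we have $m_1m_2m_3<(m/3)^3$, and hence $\widehat R>(R_0^s)^3$.

**Theorem 3.** *If all $\sigma_i>0$ and $\widehat R>1$, then the conclusions of Theorem 1 hold.*

**Proof.** Put $u_i=q_i/m_i$, $r=\alpha\beta_I/(\beta_Am_3+\alpha\beta_I)\in(0,1)$ and $\eta=\frac14\ln\widehat R$. The function

$$
V=\frac{2\eta}\mu H-\frac{\ln S}{m_1}-\frac{\ln A}{m_2}-\frac{r\ln I}{m_3}-\frac{\eta\ln R}{m_4}
$$

has compact sublevel sets. By (1) and (6), on $K=\{LV\ge-\eta\}$ we have

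$$
(u_1-1)+(u_2-1)+r(u_3-1)+\eta u_4+\eta H\le3\eta+\varphi/m_1 .
\tag{10}
$$

As before, $N$ and $Q$ are bounded on $K$. From $(1+b(A+I))\varphi\ge\beta_AA+\beta_II$ and the weighted arithmetic–geometric mean inequality,

$$
(1+b(A+I))\,u_1u_2\ge\widehat R\,\Big(1-r+\frac r{u_3}\Big)\ge\widehat R\,u_3^{-r}.
$$

Since $u-1\ge\ln u$, the first three terms of (10) add up to at least $4\eta-b(A+I)$. Therefore

$$
\eta\le\frac\varphi{m_1}+b(A+I)\le\Big(\frac1{m_1}+\frac{b(1+bN)}\beta\Big)\varphi\qquad\text{on }K .
$$

So $\varphi$ is bounded away from zero on $K$. By (4), $K$ is compact, and Lemma 1 applies. ∎

## 4 Conclusion

For positive noise intensities and $R_0^s>1$, we have proved the ergodicity theorem and the persistence bounds of Zhang et al. (2024), including the bilinear case $b=0$. The proof rests on the single inequality (8). It bounds the population and the inflow rates from above and, together with (5), bounds the force of infection from below. Identity (4) turns these bounds into compactness.

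The condition $\widehat R>1$ is also sufficient for ergodicity, but we do not claim that it is necessary. We have not treated vanishing noise intensities, extinction or optimal control.
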